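# Multi-Round Influence Maximization without Feedback: Tight Thresholds against the Adaptive Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-round influence maximization (MRIM), an advertiser picks $k$ seeds in each of $T$ independent rounds of diffusion in the triggering model, and counts every node that is ever activated. We ask what fraction of the optimal *adaptive* spread can be secured by a plan computed in polynomial time before the first round. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determine the answer as $T\to\infty$. For identically distributed rounds it is the value $\beta$ of a variational problem, and $0.57\le\beta\le0.5765$. When the diffusion parameters may vary by round, it is $\gamma=1-\exp\bigl(-\int_0^1\frac{1-e^{-z}}{z}dz\bigr)\approx0.549$. Both hardness results hold for independent cascades on acyclic graphs. Thus a plan with ratio $1-1/e$ always exists, but cannot in general be found efficiently.

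One randomized algorithm attains both thresholds, in expectation and up to $\varepsilon$. With identical rounds it achieves $0.57-\varepsilon$ for every $T$, whereas Sun, Huang, Yu and Chen obtained $0.46-\varepsilon$ using feedback. It also achieves $1-1/e-\varepsilon$ against the best non-adaptive plan. On a graph with $n$ nodes and $m$ edges, its expected running time is $\tilde O(T(m+n)/\varepsilon^3)$ for every $k$, provided triggering sets can be sampled in linear time.

## 1 Introduction

A viral marketing campaign often runs in several rounds. The advertiser can book all influencers in advance, or can watch each round and then decide whom to hire next. The second option requires tracking individual adoptions and hiring at short notice, so it matters how much is lost by choosing the first.

Sun, Huang, Yu and Chen [1] introduced MRIM to study both options. Their cross-round greedy algorithm is non-adaptive and has ratio $1/2-\varepsilon$ against the non-adaptive optimum $\mathrm{OPT}_N$. Their adaptive greedy algorithm has ratio $1-e^{-(1-1/e)}-\varepsilon\approx0.46-\varepsilon$ against the adaptive optimum $\mathrm{OPT}_A$. The two performed about equally well in experiments, and the authors proposed further study of the choice between global planning and feedback.

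We study the worst-case power of planning: how well can an efficient non-adaptive algorithm approximate $\mathrm{OPT}_A$? There are two obstacles. Giving up feedback can cost a factor $1-1/e$, and so can the restriction to polynomial time. Paying both gives $(1-1/e)^2\approx0.40$. For stochastic submodular maximization with independent items, the factor is paid only once [2]. In MRIM, however, seeds of the same round share one random graph. We show that the answer lies strictly between these two values.

The table compares guarantees for identical rounds, ignoring logarithms and $\varepsilon$.

| Algorithm | Feedback | Against $\mathrm{OPT}_N$ | Against $\mathrm{OPT}_A$ | Time |
|---|---|---|---|---|
| Cross-round [1] | no | $1/2$ | not studied | $T^2k(m+n)$ |
| Adaptive [1] | yes | $0.46$ | $0.46$ | $Tk(m+n)$ |
| This paper | no | $1-1/e$ | $0.57$; $\beta$ as $T\to\infty$ | $T(m+n)$ |

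Our analysis looks at an adaptive policy from a single node. The policy can usefully target that node only while it is inactive. Hence the more the policy exploits feedback, the more thinly its seeds are spread in expectation, and the less we lose by rounding them. The hardness proof shows that this description loses nothing as $T$ grows: every such one-node description can be realized by a hard network.

Our contributions are:

- (a) non-adaptive guarantees against the adaptive optimum, for identical and for round-dependent diffusion;
- (b) hardness results that match both guarantees as $T$ grows;
- (c) an implementation whose running time is linear in $T$ and independent of $k$.

We do not obtain a closed form for $\beta$. The comparison with [1] concerns proved guarantees, and we report no experiments.

### 1.1 Related Work

Kempe, Kleinberg and Tardos [3] formulated influence maximization and the triggering model. Non-adaptive MRIM is submodular maximization over a partition matroid, so the ratio $1-1/e-\varepsilon$ against $\mathrm{OPT}_N$ is known [4]. Huang et al. [5] obtain it with reverse influence sampling [6, 7]. For a single round, Seddighin [8] and Zhang [9] obtained near-linear time independent of $k$. Zhang also works by making reverse searches cheaper, and we claim nothing new for $T=1$.

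Asadpour and Nazerzadeh [2] proved the adaptivity gap $e/(e-1)$ for independent items, and Proposition 1 below is its counterpart for MRIM. Adaptivity gaps for influence maximization have mainly been studied with one live-edge graph that persists over time [10, 11, 12]. Such gaps compare two optima, while our thresholds concern plans that can be computed.

We borrow several tools. The concave relaxation is the Poisson rounding of Dughmi, Roughgarden and Yan [13]. Karimi et al. [14] applied stochastic gradient methods to a concave relaxation of influence. The survival constraint in Lemma 2 resembles the constraint used to bound optimal online matching policies in [15]. Our reductions start from Feige's hardness of coverage [16].

## 2 Model and Problem Definition

### 2.1 Multi-Round Diffusion Model

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. In round $t\in[T]$, every node independently draws a *triggering set* of in-neighbors. The edges from these in-neighbors form the live-edge graph $L_t$, and $L_1,\dots,L_T$ are independent. In the independent cascade (IC) model, edges are live independently.

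The rounds are *identical* if all $L_t$ have the same distribution, as in [1]. In the *round-dependent* setting the distributions may differ. They are known in both settings.

Let $R_{v,t}$ be the set of nodes that can reach $v$ in $L_t$. A seed set $S_t$ activates $v$ in round $t$ if and only if $S_t\cap R_{v,t}\neq\emptyset$. Any node may be a seed, and $|S_t|\le k\le n$.

### 2.2 Plans and Policies

A *plan* $\mathcal S=(S_1,\dots,S_T)$ is fixed in advance. Its spread $\rho(\mathcal S)$ is the expected number of nodes activated at least once. A *policy* may choose $S_t$ using feedback from earlier rounds. The best spreads of plans and policies are $\mathrm{OPT}_N$ and $\mathrm{OPT}_A$. Our guarantees hold even if policies see all of $L_1,\dots,L_{t-1}$. Our hardness results hold even if they see only the activated nodes.

Throughout, let
$$\phi(z)=1-e^{-z},\qquad g(z)=\frac{\phi(z)}{z},\qquad \gamma=1-\exp\Bigl(-\int_0^1g(z)\,dz\Bigr)=0.549\ldots,$$
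with $g(0)=1$.

**Definition 1.** A *profile* on $N$ periods consists of finitely many *channels* $r$, with rates $\lambda_r>0$ and loads $\xi_{r,j}\ge0$ for $j\in[N]$, such that
$$\xi_{r,j}\le s_j:=1-\frac1N\sum_{i\le j}\sum_{r'}\lambda_{r'}\xi_{r',i}\qquad\text{for all }r,j.$$
Its *adaptive value* is $a=1-s_N$. For a probability vector $\mu$ on $[N]$, its *planned value* is
$$b(\mu)=1-\exp\Bigl(-\sum_r\lambda_r\,\phi\bigl(\textstyle\sum_j\mu_j\xi_{r,j}\bigr)\Bigr).$$
We define
$$\beta=\inf\ \frac{\max_\mu\sum_i b_i(\mu)}{\sum_i a_i}.$$
The infimum is over all $N$ and all finite lists of profiles on $N$ periods with $\sum_i a_i>0$.

A profile describes one node. Channel $r$ is a way of reaching it that becomes available at rate $\lambda_r$. The load is the probability that the node is still inactive and the policy is using that channel.

For running times, we assume unit-cost arithmetic and that the triggering set of $u$ can be sampled in time $O(1+\mathrm{indeg}(u))$.

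**Theorem 1.** For every $\varepsilon\in(0,1/3)$, a randomized algorithm with expected running time $O\bigl(T(m+n)\,\varepsilon^{-3}\log(1/\varepsilon)\log n\bigr)$ returns a plan $\mathcal S$ with
$$\mathbb E\,\rho(\mathcal S)\ge(1-\varepsilon)\max\{(1-1/e)\,\mathrm{OPT}_N,\ \gamma\,\mathrm{OPT}_A\}.$$
If the rounds are identical, then also
$$\mathbb E\,\rho(\mathcal S)\ge(1-\varepsilon)\max\{0.57,\ (1-2/\sqrt T)\,\beta\}\cdot\mathrm{OPT}_A.$$

**Theorem 2.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\varepsilon>0$ and any sufficiently large $T$, and let $k$ be part of the input. No randomized polynomial-time algorithm always returns a plan of expected spread at least

- (a) $(\beta+\varepsilon)\,\mathrm{OPT}_A$ with identical rounds, or
- (b) $(\gamma+\varepsilon)\,\mathrm{OPT}_A$ in the round-dependent setting.

Both statements hold for the IC model on acyclic graphs.

**Theorem 3.** $0.57\le\beta\le0.5765$.

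Theorem 1 is proved in Sections 3 and 5, Theorem 2 in Section 4, and Theorem 3 in the appendix.

## 3 Plans against Adaptive Policies

Let $\mathcal X$ be the set of vectors $x\in\mathbb R_{\ge0}^{V\times[T]}$ with $\sum_u x_{u,t}\le k$ for each $t$. Write $x_t(R)=\sum_{u\in R}x_{u,t}$, and define
$$F_v(x)=\mathbb E\,\phi\Bigl(\sum_t x_t(R_{v,t})\Bigr)=1-\prod_t\bigl(1-\mathbb E\,\phi(x_t(R_{v,t}))\bigr).$$
The function $F=\sum_vF_v$ is nondecreasing and concave. Let $F^*$ be its maximum on $\mathcal X$.

**Lemma 1.** We have $F^*\ge(1-1/e)\,\mathrm{OPT}_N$. Moreover, suppose $\sum_u x_{u,t}=k$ for all $t$, and form each $S_t$ from $k$ independent draws from $x_t/k$. Then $\mathbb E\,\rho(\mathcal S)\ge F(x)$.

*Proof.* For the first claim, evaluate $F$ at the indicator vector of an optimal plan. For the second, $S_t$ misses a fixed set $R$ with probability $(1-x_t(R)/k)^k\le e^{-x_t(R)}$, independently over rounds. ∎

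It remains to compare $F^*$ with $\mathrm{OPT}_A$. Fix an optimal policy and put $y_{u,t}=\Pr[u\in S_t]$, so that $y\in\mathcal X$. For a fixed node $v$, let $s_t$ be the probability that $v$ is not activated in rounds $1,\dots,t$, and let $a_v=1-s_T$. Then $\sum_v a_v=\mathrm{OPT}_A$. For a fixed set $R\subseteq V$, define
$$\xi_t(R)=\Pr[\,v\text{ is not activated before round }t,\text{ and }S_t\cap R\ne\emptyset\,].$$

**Lemma 2.** We have $\xi_t(R)\le\min\{s_{t-1},\,y_t(R)\}$ and $s_{t-1}-s_t=\mathbb E\,\xi_t(R_{v,t})$.

*Proof.* The inequality follows from the definition and a union bound. The identity holds because $L_t$ is independent of the earlier rounds and of $S_t$. ∎

**Proposition 1.** $\mathrm{OPT}_N\ge(1-1/e)\,\mathrm{OPT}_A$.

*Proof.* Draw the seed sets independently, each from its marginal distribution under the policy. Round $t$ activates $v$ with probability at least $s_{t-1}-s_t$, independently of the other rounds. So $v$ is activated with probability at least $1-e^{-a_v}\ge(1-1/e)a_v$. ∎

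### 3.1 Round-Dependent Setting

**Lemma 3.** $F^*\ge\gamma\,\mathrm{OPT}_A$.

*Proof.* We show that $F_v(y)\ge\gamma a_v$ for every $v$. The function $1/g(z)-z=z/(e^z-1)$ is positive and decreasing. Hence
$$(1/g)'\le1,\qquad 0<\frac1{g(s)}-u\le\frac1{g(s-u)}\quad(0\le u\le s).\tag{1}$$

Let $q_t=\mathbb E\,\phi(y_t(R_{v,t}))$ and $\Delta_t=s_{t-1}-s_t$. By concavity, $\phi(\xi)\ge g(s)\xi$ for $0\le\xi\le s$. Lemma 2 therefore gives $q_t\ge g(s_{t-1})\Delta_t$. By (1),
$$-\ln(1-q_t)\ge\int_0^{\Delta_t}\frac{du}{1/g(s_{t-1})-u}\ge\int_{s_t}^{s_{t-1}}g(z)\,dz.$$
Summing over $t$ gives $F_v(y)\ge\Phi(a_v)$, where $\Phi(a)=1-\exp(-\int_{1-a}^1g)$.

We have $\Phi''=(1-\Phi)\,g^2\,((1/g)'-1)\le0$, with $g$ and $(1/g)'$ evaluated at $1-a$. Since $\Phi(0)=0$, concavity gives $\Phi(a)\ge a\Phi(1)=\gamma a$. ∎

In this setting, planning has a strictly better worst-case ratio than adaptive greedy. Take $T=2$ and $k=1$. Let one node reach $M+1$ followers in both rounds, and let another reach $M$ other followers in round 1 only. Adaptive greedy obtains $M+3$, while $2M+3$ is possible.

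### 3.2 Identical-Round Setting

When the rounds are identical, we can use a weighted average $\sum_t\mu_ty_t$ in every round. The next lemma provides weights that work for all nodes at once. It is proved in Appendix A.

**Lemma 4.** For every $T$ there is a probability vector $\mu$ on $[T]$ with the following property. Let $(\xi_1,\dots,\xi_T)$ be a random vector with $0\le\xi_t\le s_{t-1}$, where $s_t=1-\sum_{i\le t}\mathbb E\,\xi_i$. Then
$$1-\Bigl(1-\mathbb E\,\phi\bigl(\textstyle\sum_t\mu_t\xi_t\bigr)\Bigr)^T\ge0.57\,(1-s_T).$$

**Lemma 5.** With identical rounds, $F^*\ge\max\{0.57,\ (1-2/\sqrt T)\beta\}\cdot\mathrm{OPT}_A$.

*Proof.* Let $R_v$ have the common distribution of the sets $R_{v,t}$. Given $\mu\ge0$ with $\sum_t\mu_t\le1$, let $x^\mu\in\mathcal X$ equal $\sum_t\mu_ty_t$ in every round. By Lemma 2,
$$F_v(x^\mu)\ge1-\Bigl(1-\mathbb E\,\phi\bigl(\textstyle\sum_t\mu_t\xi_t(R_v)\bigr)\Bigr)^T.\tag{2}$$
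Lemma 4 now gives the factor $0.57$.

For the other factor, assume $T>4$. We turn each node $v$ into a profile by smoothing over time. Put $M=\lceil\sqrt T\rceil$ and $N=T+M-1$. Set $\xi_t=0$ outside $[T]$, $s_t=1$ for $t\le0$, and $s_t=s_T$ for $t>T$.

The channels of $v$ are the possible values $R$ of $R_v$, with
$$\lambda_R=T\Pr[R_v=R],\qquad \xi'_{R,j}=\Bigl(1-\frac1M\Bigr)\frac1M\sum_{t=j-M+1}^{j}\xi_t(R).$$
Let $\bar s_j$ be the average of $s_{j-M+1},\dots,s_j$. By Lemma 2, the survival sequence in Definition 1 is
$$s'_j=1-\frac TN\Bigl(1-\frac1M\Bigr)(1-\bar s_j)\ \ge\ \frac1M+\Bigl(1-\frac1M\Bigr)\bar s_j.$$
Also $\xi'_{R,j}\le(1-1/M)\bar s_{j-1}$ and $\bar s_{j-1}\le\bar s_j+1/M$. Thus $\xi'_{R,j}\le s'_j$, and we have a profile. Its adaptive value is
$$\frac TN\Bigl(1-\frac1M\Bigr)a_v\ge(1-2/\sqrt T)\,a_v.$$

Given a probability vector $\mu'$ on $[N]$, put $\mu_t=\frac1M\sum_{j=t}^{t+M-1}\mu'_j$. Then $\sum_t\mu_t\le1$ and $\sum_t\mu_t\xi_t(R)\ge\sum_j\mu'_j\xi'_{R,j}$. By (2) and $(1-q)^T\le e^{-Tq}$, we get $F_v(x^\mu)\ge b_v(\mu')$. Sum over $v$, maximize over $\mu'$, and apply the definition of $\beta$. ∎

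## 4 Hardness of Planning

We use the following form of Feige's theorem [16]; see also [17, 18].

**Fact 1.** For every $\eta>0$, given a family of sets with union $U$ and an integer $\kappa$, it is NP-hard to distinguish the following cases.

- YES: $\kappa$ sets cover $U$.
- NO: for every $j$, any $j$ sets cover at most a fraction $\phi(j/\kappa)+\eta$ of $U$.

This is usually stated for $j/\kappa$ up to an arbitrary constant. The bound is trivial once $j/\kappa\ge\ln(1/\eta)$.

We will build graphs in which $\mathrm{OPT}_A$ is large in the YES case and $\mathrm{OPT}_N$ is small in the NO case. Suppose an algorithm's expected spread in the YES case exceeds the NO bound by $\Omega(n)$. Since $\rho\le n$, its output exceeds that bound by $\Omega(n)$ with constant probability. Simulation detects such an excess, so repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 4.1 Amplifiers and Markets

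We need a large audience that is activated almost entirely or not at all. A single gateway node would not work, because a plan could seed it directly. We use a critical branching process instead.

An *amplifier* of depth $d$ has a root followed by $d$ layers of $d^4$ nodes each. All edges from the root to the first layer, and from each layer to the next, have probability $d^{-4}$. The amplifier *fires* if at least $d^{3/4}$ nodes of its last layer are activated.

**Lemma 6.** Suppose only the root is initially active. The probability of reaching the last layer and the probability of firing are both $(2+o(1))/d$ as $d\to\infty$.

*Proof.* Put $D=d^4$. If $z$ nodes of a layer are active, the number in the next layer is $\mathrm{Bin}(D,\pi)$ with $\pi=1-(1-1/D)^z$. By Le Cam's inequality, this is within total variation distance $D\pi^2\le z^2/D$ of $\mathrm{Poisson}(D\pi)$. Also $|D\pi-z|\le z^2/D$. So its distance from $\mathrm{Poisson}(z)$ is at most $2z^2/D$.

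We can therefore couple the layer counts with a Galton–Watson process $(Z_j)$ with $\mathrm{Poisson}(1)$ offspring. Since $\mathbb E Z_j^2=j+1$, the coupling fails with probability $O(d^2/D)=o(1/d)$.

By the theorems of Kolmogorov and Yaglom [19], $d\Pr[Z_d>0]\to2$, and $Z_d/d$ conditioned on $Z_d>0$ converges to an exponential distribution. Both claims follow. ∎

A *market* has finitely many channels. Channel $r$ has an integer width $n_r$ and rational intensities $h_{r,t}\in[0,1]$. It is built from the set system as follows.

1. Channel $r$ contains $n_r$ disjoint copies of the set system. Each set node has edges of probability 1 to its element nodes.
2. Each element node has $d$ private amplifiers. In round $t$, its edge to each of their roots has probability $h_{r,t}/(2n_r|U|)$.
3. The market has $A$ *audience* nodes. Every last-layer node in the market has an edge of probability $d^{-1/2}$ to each of them.

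Our graphs are disjoint unions of a constant number of markets, with constant widths and intensities, and with $k=O(\kappa)$. We take $d$ to be a fourth power that exceeds both $(kT/\eta)^2$ and a large constant depending on $\eta$. We then take $A$ so that $\eta A$ exceeds $kT$ plus the number of non-audience nodes. The graph is acyclic and has polynomial size. Seeds and non-audience nodes contribute at most $\eta A$ to any spread.

In the YES case, to *buy* channel $r$ is to seed a cover in each of its copies. This uses $n_r\kappa$ seeds.

**Lemma 7.** Consider one market, and let $\bar h=\sum_{r,t}h_{r,t}$.

(a) In the YES case, suppose we buy a set $J$ of channels in round $t$ and seed nothing else in the market. Then some amplifier fires with probability $1-\exp(-\theta\sum_{r\in J}h_{r,t})$, where $|\theta-1|\le\eta$. Given this event, each audience node is activated with probability at least $1-\eta$.

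(b) In the NO case, suppose a plan puts $c_{r,t}n_r\kappa$ seeds on the set and element nodes of channel $r$ in round $t$. Then each unseeded audience node is activated with probability at most
$$1-\exp\Bigl(-\sum_{r,t}h_{r,t}\,\phi(c_{r,t})\Bigr)+(3\bar h+1)\eta.$$

*Proof.* By Lemma 6, an amplifier attached to an active element fires with probability $(1+o(1))h_{r,t}/(n_r|U|d)$. The same estimate holds for reaching its last layer. The $n_r|U|d$ amplifiers of a channel are independent, which gives the first claim of (a). After a firing, an audience node is missed with probability at most $\exp(-d^{1/4})\le\eta$.

For (b), replace each seeded element by a set containing it, which can only help. By Fact 1 and the concavity of $\phi$, at most a fraction $\phi(c_{r,t})+\eta$ of the channel's elements are active in round $t$. So these seeds reach some last layer with probability at most
$$1-\exp\Bigl(-(1+\eta)\sum_{r,t}h_{r,t}\bigl(\phi(c_{r,t})+\eta\bigr)\Bigr).$$
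From any amplifier node, the expected number of live paths to a given audience node is $d^{-1/2}$. Seeds inside amplifiers therefore add at most $kTd^{-1/2}\le\eta$. ∎

We call a market *open* until one of its amplifiers fires.

### 4.2 Identical-Round Setting

*Proof of Theorem 2(a).* Choose profiles on $N$ periods with
$$\max_\mu\sum_i b_i(\mu)<(\beta+\varepsilon/2)\sum_ia_i.$$
Lowering rates preserves Definition 1, so by continuity we may assume the rates are rational. Treat the channels of different profiles as distinct. In this proof, $O(\cdot)$ hides constants that depend only on the profiles.

**Prices.** For a nonnegative vector $c$ indexed by all channels, let
$$B(c)=\sum_i\Bigl[1-\exp\Bigl(-\sum_{r\text{ in profile }i}\lambda_r\phi(c_r)\Bigr)\Bigr].$$
This function is concave. Let $\mu^*$ maximize $\sum_ib_i(\mu)$, and set
$$c^*_r=\sum_j\mu^*_j\xi_{r,j},\qquad w_r=\frac{\partial B}{\partial c_r}(c^*)>0,\qquad W=\sum_rw_rc_r^*.$$
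The derivative at $\mu^*$ toward any vertex of the simplex is nonpositive. Hence
$$\sum_rw_r\xi_{r,j}\le W\qquad\text{for every period }j.\tag{3}$$
In particular, $W>0$. Concavity of $B$ gives
$$\sum_rw_rc_r\le W\quad\Longrightarrow\quad B(c)\le B(c^*)=\sum_ib_i(\mu^*).\tag{4}$$

**The instance.** Fix a small $\eta>0$ and any $T\ge(N+\sum_r\lambda_r)/\eta$. Choose $Z$ so large that $n_r:=\lceil Zw_r\rceil\le(1+\eta)Zw_r$ for all $r$. For each profile, create $H$ markets with its channels, widths $n_r$, and intensities $h_{r,t}=\lambda_r/T$. Here $H$ is a large constant chosen below. Set $k=\lfloor HZW\rfloor\kappa$. All rounds are identical.

**NO case.** Fix a plan. Let $c_r$ be the average of $c_{r,t}$ over all rounds and over the $H$ markets containing channel $r$. The budget gives $\sum_rHn_r\kappa c_r\le k$, so $\sum_rw_rc_r\le W$. By Lemma 7(b), Jensen's inequality and (4),
$$\mathrm{OPT}_N\le HA\Bigl((\beta+\varepsilon/2)\sum_ia_i+O(\eta)\Bigr).\tag{5}$$

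**YES case.** Assign $\lfloor T/N\rfloor$ consecutive rounds to each period, and leave the remaining rounds idle. First ignore the budget, and run the following rule independently in each market. Let $o_t$ be the probability that the market is open after round $t$. If it is open before a round $t$ of period $j$, buy each channel $r$ independently with probability $(1-2\eta)\xi_{r,j}/o_{t-1}$.

By Lemma 7(a) and $\sum_r\lambda_r/T\le\eta$,
$$(1-O(\eta))\sum_r\frac{\lambda_r\xi_{r,j}}T\ \le\ o_{t-1}-o_t\ \le\ \sum_r\frac{\lambda_r\xi_{r,j}}T,$$
where the sums run over the channels of this market. By induction, the upper bound gives $o_{t-1}\ge s_j\ge\xi_{r,j}$, so the rule is well defined. The lower bound shows that a market of profile $i$ closes with probability at least $a_i-O(\eta)$.

By (3), the expected number of seeds in any round is at most
$$(1-2\eta)(1+\eta)HZW\kappa\le(1-\eta)HZW\kappa.$$
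The markets are independent, and each uses at most $\kappa\sum_rn_r$ seeds per round. By Chebyshev's inequality, for large $H$ the rule stays within budget in all rounds with probability at least $1-\eta$.

Let the policy follow the rule, and stop just before it would exceed the budget. Stopping loses at most $O(\eta)HA$ in expectation. Therefore
$$\mathrm{OPT}_A\ge HA\Bigl(\sum_ia_i-O(\eta)\Bigr).$$
For small $\eta$, the product of this bound and $\beta+\varepsilon$ exceeds (5) by $\Omega(HA)=\Omega(n)$. ∎

### 4.3 Round-Dependent Setting

*Proof of Theorem 2(b).* Fix $T$ and put $h=1/\lceil\sqrt T\rceil$. Here $O(\cdot)$ may depend on $T$. Create $H$ markets, each with one channel per round. Channel $t$ has intensity $h$ in round $t$ and $0$ in other rounds. Its width is $n_t=\lceil Ze^{h(t-1)}\rceil$, where $Z=\lceil1/\eta\rceil$.

In the YES case, buy channel $t$ in every open market in round $t$. By Lemma 7(a), this uses at most $(1+O(\eta))HZ\kappa$ seeds per round in expectation. For large $H$, Chebyshev's inequality gives a budget $k=(1+O(\eta))HZ\kappa$ that suffices in all rounds with probability at least $1-\eta$. Stopping as before, we obtain
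$$\mathrm{OPT}_A\ge HA\bigl(1-e^{-hT}-O(\eta)\bigr).$$

In the NO case, the average of $c_{t,t}$ over the markets is at most $(1+O(\eta))e^{-h(t-1)}$. Also,
$$\sum_{t\ge1}h\,\phi(e^{-h(t-1)})\le h+\int_0^\infty\phi(e^{-u})\,du=h+\int_0^1g(z)\,dz.$$
Lemma 7(b) and Jensen's inequality give $\mathrm{OPT}_N\le HA(\gamma+h+O(\eta))$. Taking $T$ large and then $\eta$ small produces the required gap. ∎

## 5 Scalable Implementation

We now maximize $F$ within a factor $1-O(\varepsilon)$. The algorithm is the same in both settings, and uses neither $\beta$ nor the weights $\mu$.

Following [1], a *multi-round reverse-reachable set* is $\mathcal R=\{(u,t):u\in R_{v,t}\}$ for a uniformly random root $v$. Writing $x(\mathcal R)$ for the sum of the coordinates of $x$ in $\mathcal R$, we have $F(x)=n\,\mathbb E\,\phi(x(\mathcal R))$.

We reserve an $\varepsilon$ fraction of the budget to cover the sets $\mathcal R$ that are expensive to generate. Put
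$$z_{u,t}=\varepsilon k\,\frac{1+\mathrm{indeg}(u)}{m+n},\qquad\tau=\ln\frac1\varepsilon,\qquad\Theta=\frac{kT\ln(3n)}{\varepsilon^2}.$$
For probability vectors $p=(p_1,\dots,p_T)$ on $V$, let $x^p=z+(1-\varepsilon)kp$. This vector uses exactly the budget $k$ in each round. Define
$$f_{\mathcal R}(p)=\begin{cases}1&\text{if }z(\mathcal R)>\tau,\\ \phi(x^p(\mathcal R))&\text{otherwise.}\end{cases}$$

**Algorithm 1: MW-Plan.** Maintain weights $\omega_{u,t}$, initially 1, and their sum in each round. Let $p_t$ be $\omega_{\cdot,t}$ normalized.

One *step* generates $\mathcal R$ by reverse search, stopping as soon as the discovered pairs have $z$-weight above $\tau$. The *score* of the step is $f_{\mathcal R}(p)$. If the search was not stopped, the step multiplies $\omega_{u,t}$ by $1+\varepsilon e^{-x^p(\mathcal R)}$ for all $(u,t)\in\mathcal R$.

1. Run steps until the total score reaches $\Theta$. Let $N$ be the number of steps.
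2. Reset the weights, draw $i$ uniformly from $[N]$, and run $i-1$ steps with fresh samples.
3. Round the resulting $x^p$ as in Lemma 1.

**Lemma 8.** MW-Plan satisfies $\mathbb E\,\rho(\mathcal S)\ge(1-6\varepsilon)F^*$, and runs in expected time $O(T(m+n)\,\varepsilon^{-3}\log(1/\varepsilon)\log n)$.

*Proof.* Let $\bar f(p)=\mathbb Ef_{\mathcal R}(p)$, and let $p^*$ attain its maximum $\nu$. If $z(\mathcal R)>\tau$, then $\phi(x^p(\mathcal R))\ge1-\varepsilon$. Together with the monotonicity and concavity of $F$, this gives
$$F(x^p)\ge(1-\varepsilon)\,n\bar f(p),\qquad n\nu\ge(1-\varepsilon)F^*.\tag{6}$$

**Regret.** Consider any number of steps from the initial weights. Let $p^i$, $\mathcal R_i$ and $f_i$ belong to step $i$. Put $q_i=e^{-x^{p^i}(\mathcal R_i)}$, or $q_i=0$ if the search was stopped.

Step $i$ increases $\sum_t\ln\sum_u\omega_{u,t}$ by at most $\varepsilon q_i\,p^i(\mathcal R_i)$. It increases $\sum_{u,t}p^*_{u,t}\ln\omega_{u,t}$ by at least $\varepsilon(1-\varepsilon)q_i\,p^*(\mathcal R_i)$. The first sum starts at $T\ln n$, the second starts at 0, and the first is always at least the second. Hence
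$$\sum_iq_i\bigl[(1-\varepsilon)p^*(\mathcal R_i)-p^i(\mathcal R_i)\bigr]\le\frac{T\ln n}\varepsilon.$$
The function $f_i$ is nonnegative and concave on all nonnegative vectors. Its gradient at $p^i$ is $(1-\varepsilon)kq_i$ times the indicator of $\mathcal R_i$. Therefore
$$(1-\varepsilon)\sum_if_i(p^*)\le\sum_if_i\bigl((1-\varepsilon)p^*\bigr)\le\sum_if_i(p^i)+\varepsilon\Theta.\tag{7}$$

**Spread.** Let $M=\lfloor\Theta/(2\nu)\rfloor$. If $N\le M$, then the martingale sum $\sum_{i\le M}(f_i(p^i)-\bar f(p^i))$ is at least $\Theta/2$. Its variance is at most $M\nu\le\Theta/2$. By Chebyshev's inequality, $\Pr[N\le M]\le2/\Theta\le\varepsilon$.

Condition on a value $N>M$, and take expectations in (7) for $N$ fresh steps. The iterate chosen in line 2 satisfies
$$\mathbb E\bar f(p^i)\ge(1-\varepsilon)\nu-\varepsilon\Theta/N\ge(1-3\varepsilon)\nu.$$
By (6) and Lemma 1, the expected spread is at least $(1-\varepsilon)^3(1-3\varepsilon)F^*\ge(1-6\varepsilon)F^*$.

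**Time.** In line 1 the total score is at most $\Theta+1$. So (7) and Wald's identity give $\mathbb EN=O(\Theta/\nu)$.

A step takes time $O\bigl(\frac{m+n}{\varepsilon k}\min\{z(\mathcal R),\tau\}\bigr)$. Since $\tau\ge1$,
$$\min\{z(\mathcal R),\tau\}\le2\tau\,\phi(z(\mathcal R))\le2\tau f_{\mathcal R}(p^*).$$
Its expected time is therefore $O(\tau\nu(m+n)/(\varepsilon k))$. By Wald's identity, lines 1 and 2 take expected time $O(\Theta\tau(m+n)/(\varepsilon k))$, which is the stated bound. Initialization and rounding add $O(m+Tn\log n)$. ∎

Theorem 1 follows from Lemmas 1, 3, 5 and 8, with $\varepsilon/6$ in place of $\varepsilon$.

## Appendix

### A Proof of Lemma 4

For $T=1$, use $\phi(\xi)\ge(1-1/e)\xi$ on $[0,1]$. So assume $T\ge2$ and $a:=1-s_T>0$.

**Choice of weights.** A probability vector $\mu$ divides $[0,1]$ into consecutive intervals $I_t$ of lengths $\mu_t$. Let $Q_t$ be the mean of $(p-\frac12)^2$ on $I_t$. This extends continuously to intervals of length zero. By Brouwer's theorem, there is a $\mu$ with $\mu_t$ proportional to $e^{Q_t}$, say $T\mu_t=e^{c+Q_t}$.

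Then $e^c=\sum_t\mu_te^{-Q_t}$. Two applications of Jensen's inequality give
$$e^{-1/12}\le e^c\le\int_0^1e^{-(p-1/2)^2}dp\le1-\tfrac1{12}+\tfrac1{160}.$$
Since $Q_t\le1/4$, we obtain
$$c\ge-1/12,\qquad\max_t\mu_t\le1.19/T.\tag{8}$$

**Notation.** Put $C=T\,\mathbb E\,\phi(\sum_t\mu_t\xi_t)$. On $I_t$, let $\xi(p)=\xi_t$ and $s(p)=s_{t-1}$.

Choose a random round $t$ with probability $\mathbb E\xi_t/a$. Let $P$ be uniform on $I_t$, and let $\bar P$ be the right endpoint of $I_t$. Let $(t',P',\bar P')$ be an independent copy. Write $y=1-\mathbb EP$ and $\sigma^2=\operatorname{Var}P$. Then
$$X(p):=\int_p^1s(u)\,du=(1-a)(1-p)+a\,\mathbb E(\bar P'-p)^+.$$

**First bound.** Since $\xi\le s$,
$$\phi\Bigl(\int_0^1\xi\Bigr)=\int_0^1\xi(p)\,e^{-\int_p^1\xi}\,dp\ge\int_0^1\xi(p)\,e^{-X(p)}\,dp.$$
Thus $C/a\ge\mathbb E[T\mu_te^{-X(P)}]$. By Jensen's inequality and (8),
$$\ln\frac Ca\ge-\frac1{12}+\Bigl(y-\frac12\Bigr)^2+\sigma^2-(1-a)y-a\,\mathbb E(\bar P'-P)^+.$$

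Given $t$ and $t'$, the mean of $(\bar P'-P)^+-(P'-P)^+$ is $\mu_{t'}/2$ if $t'>t$, is $\mu_t/3$ if $t'=t$, and is 0 otherwise. As $\Pr[t'>t]=\frac12\Pr[t'\ne t]$, its overall mean is at most $\max_t\mu_t/3\le0.397/T$.

Let $\Psi$ be the distribution function of $P$. Then $\Psi(P)$ is uniform, so
$$\mathbb E(P'-P)^+=2\operatorname{Cov}(P,\Psi(P))\le\sigma/\sqrt3.$$
Using $\sigma^2-a\sigma/\sqrt3\ge-a^2/12$, we conclude that
$$\ln\frac Ca\ge\frac16+y^2-(2-a)y-\frac{a^2}{12}-\frac{0.397\,a}T.\tag{9}$$

**Second bound.** Fix a realization of $\xi$, and put $x=\int_0^1\xi\in[0,1]$. By (8), Jensen's inequality and $0\le\xi\le1$,
$$\frac1T\sum_t\xi_t=\sum_t\mu_t\xi_te^{-c-Q_t}\le e^{1/12}\int_0^1\xi(p)e^{-(p-1/2)^2}dp\le e^{1/12}\int_{-x/2}^{x/2}e^{-u^2}du.$$
The last integral is at most $x(1-x^2/12+x^4/160)\le xe^{-0.077x^2}$. On the other hand,
$$\phi(x)=2e^{-x/2}\sinh(x/2)\ge xe^{-x/2}(1+x^2/24)\ge xe^{-x/2+0.04x^2}.$$
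Combining these with $x^2\ge1.2x-0.36$ gives
$$T\phi(x)\ge e^{-0.126-0.36x}\sum_t\xi_t.$$
Now $x\le X(0)\le1-ay+0.595\,a/T$. Taking expectations,
$$\ln\frac Ca\ge-0.486+0.36\,ay-\frac{0.215\,a}T.\tag{10}$$

**Combining the bounds.** Add $a$ times (9) to $1-a$ times (10), and minimize over $y$. This gives
$$\ln\frac Ca\ge K(a)-\frac aT(0.215+0.182a),\tag{11}$$
where
$$K(a)=\frac a6-\frac{a^3}{12}-0.486(1-a)-a(0.82-0.32a)^2.$$

Let $\Lambda=-\ln(1-0.57a)$. The lemma is equivalent to $C\ge\Lambda\,g(\Lambda/T)$. We have $\Lambda/T<0.43$, and $\ln g(z)\le-z/2+z^2/24\le-0.48z$ in this range. By (11), it suffices to prove, for $a\in(0,1]$,
$$\text{(i)}\quad 0.48\,\Lambda/a\ge0.215+0.182a,\qquad\qquad\text{(ii)}\quad K(a)\ge\ln(\Lambda/a).$$

The function $\Lambda/a=\int_0^{0.57}du/(1-ua)$ is log-convex in $a$, and hence convex. Its tangent at $a=0.8$ gives $\Lambda/a\ge0.474+0.358a$, which implies (i).

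For (ii), we use the following values, rounded to five decimals. The entry at $a=0$ is a limit.

| $a$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| $K(a)$ | $-0.48600$ | $-0.46104$ | $-0.38788$ | $-0.28396$ | $-0.16667$ |
| $\ln(\Lambda/a)$ | $-0.56212$ | $-0.48624$ | $-0.39907$ | $-0.29618$ | $-0.16964$ |

By log-convexity, the difference $K(a)-\ln(\Lambda/a)$ has second derivative at most $K''(a)=1.0496-1.1144a$. On an interval of length $1/4$, it therefore lies at most $\max K''/128$ below its chord.

On the first three intervals this allowance is less than $0.0083$, and the endpoint differences exceed $0.011$. On the last interval it is less than $0.0017$, and the endpoint differences exceed $0.0029$. This proves (ii). ∎

### B Proof of Theorem 3

**Lower bound.** Fix a list of profiles on $N$ periods, and let $T$ be a large multiple of $N$. For each profile, define a random vector as follows. With probability $\lambda_r/T$ it equals the loads of channel $r$, each repeated $T/N$ times. Otherwise it is zero.

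Lemma 4 applies to all these vectors with the same weights. Summing the weights within periods gives a probability vector $\mu$ on $[N]$. Since $(1-C/T)^T=e^{-C}+O(1/T)$ for bounded $C$, we get $b_i(\mu)\ge0.57a_i-O(1/T)$ for every profile $i$. Letting $T\to\infty$ gives $\beta\ge0.57$.

**Upper bound.** We describe one profile with continuous time and a continuum of channels, and then discretize it. Put
$$\theta=\int_0^1\frac{ds}{1+s-s^2/2}=\frac{\ln(2+\sqrt3)}{\sqrt3}.$$
Let $s(u)$ solve $s'=-\theta(1+s-s^2/2)$ with $s(0)=1$. By the choice of $\theta$, we have $s(1)=0$.

Index the channels by $z\in(0,1]$. The rate measure $\lambda$ has density $\theta(z^{-2}+\frac12)$ and an atom of mass $3\theta/2$ at $z=1$. The load $\xi_z(u)$ is $s(u)$ if $s(u)\le z$, and is 0 otherwise. Direct integration gives $\int\xi_z(u)\,d\lambda(z)=-s'(u)$ for $u<1$. So $s$ is the survival function, and the adaptive value is 1.

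Let $w(z)=1/(1+z^2/2)$. The measure $w\,d\lambda$ has density $\theta z^{-2}$ and an atom of mass $\theta$ at 1. Hence, for every $u<1$,
$$\int w(z)\,\xi_z(u)\,d\lambda(z)=s(u)\Bigl(\theta+\theta\int_{s(u)}^1\frac{dz}{z^2}\Bigr)=\theta,$$
and the integral is 0 at $u=1$.

The tangent to $\phi$ of slope $w$ gives $\phi(x)\le wx+w(1/w-1+\ln w)$. Put $D(z)=z^2/2-\ln(1+z^2/2)$. For every probability measure $\mu$ on $[0,1]$,
$$\begin{aligned}\int\phi\Bigl(\int\xi_z\,d\mu\Bigr)d\lambda(z)&\le\theta\Bigl(1+D(1)+\int_0^1\frac{D(z)}{z^2}dz\Bigr)\\&=\theta\Bigl(2-\sqrt2\arctan\frac1{\sqrt2}\Bigr)<0.859.\end{aligned}\tag{12}$$

To discretize, discard the channels with $z\le1/N$. Merge those in each interval $(i/N,(i+1)/N]$ into one channel with their total rate, keeping the atom as a separate channel. Divide time into $N$ equal periods. Give each channel, in each period, the infimum of the loads that it replaces over that closed period.

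Loads only decrease, so $s_j\ge s(j/N)$ and the result is a profile. For the same reason, (12) shows that its planned value is at most $1-e^{-0.859}$ for every $\mu$. As $N\to\infty$, the loads converge almost everywhere, so the adaptive value tends to 1 by dominated convergence. Therefore $\beta\le1-e^{-0.859}<0.5765$. ∎
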